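# VC-Dimension of Metric Balls in Space Forms and the Length of Continued Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which feature of a discrete group $\Gamma$ is measured by the VC-dimension of metric balls in a quotient $X/\Gamma$ of a model space of fixed dimension. For the lens space $L(p,q)$, it is the length $\ell$ of the continued fraction of $q/p$: the VC-dimension is $\log_2\ell+O(\log\log\ell)$, however large the partial quotients are. The same formula holds for quotients of $\mathbb R^3$ by a screw motion. A complete flat manifold has finite VC-dimension if and only if its holonomy group is finite. In contrast, balls of any one radius obey an absolute bound in all flat and spherical three-manifolds. This bound fails in dimension five.

## 1. Introduction

Data that are only meaningful up to a symmetry live in a quotient space. Passing to a quotient does not add parameters to a ball classifier, and it does not change the local geometry if the group acts freely and discretely. It can nevertheless make learning harder, since a large ball may wrap around the space many times.

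Euclidean balls in $\mathbb R^d$ have VC-dimension $d+1$ [Du79]. Do, Bhusal, Miller, Merkurjev and Wojtowytsch [D+26] obtain the same value for balls of radius below a third of the injectivity radius in any complete manifold of constant curvature. For unrestricted radii they treat the model spaces and the torus $\mathbb R^d/\mathbb Z^d$, and note that the general case is not understood. Their examples of infinite VC-dimension, like that of [NT09], use metrics or convex bodies built for the purpose.

Here we fix the dimension and vary the group: *which property of $\Gamma$ does the VC-dimension of balls in $X/\Gamma$ detect?* The answer is arithmetic.

1. For a lens space or a screw quotient of $\mathbb R^3$, the VC-dimension is $(1+o(1))\log_2\ell$, where $\ell$ is the length of the continued fraction of the rotation number. The dual VC-dimension has order $\ell$.
2. A complete flat manifold has finite VC-dimension exactly when its holonomy group is finite.
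3. In flat and spherical three-manifolds, balls of a fixed radius have VC-dimension at most an absolute constant.
4. The largest VC-dimension among spherical space forms with $|\Gamma|=p$ has order $\log\log p$ in dimension three, and order $\log p$ in each odd dimension $d\ge5$.
5. Closed hyperbolic three-manifolds of volume below $2.03$ have unbounded VC-dimension.

Continued fractions are known to govern the Delaunay triangulations of lens spaces [Sm90, An05, Gu09] and their triangulation complexity [LP22]. Those results involve the *sum* of the partial quotients. Our description of balls by a plane lattice is the one used in [Gu09], and our lower bounds are geometric relatives of the classical example $\operatorname{sign}\sin(\omega x)$. Most of the work goes into showing that the size of a partial quotient has no effect.

Section 2 states the results for cyclic groups, Section 3 treats general space forms, and Section 4 gives the consequences for learning. The proofs are in the appendix.

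### 1.1. Concepts and Conventions

We write $\mathcal B$ for the class of closed balls and $\mathcal B_r$ for those of radius $r$. Sets are *independent* if every cell of their Venn diagram is non-empty. The dual VC-dimension $\operatorname{VC}^*$ is the largest number of independent members of a class. Unless indicated otherwise, $C$ and the constants in $O,\lesssim,\asymp$ are absolute. We use four standard facts.

* **(F1)** A class of VC-dimension $D$ has at most $(N+1)^D$ traces on $N$ points [SB14]. Hence Boolean combinations of boundedly many classes of bounded VC-dimension have bounded VC-dimension. Also $\operatorname{VC}\ge\lfloor\log_2\operatorname{VC}^*\rfloor$ [As83].
* **(F2)** A family of sets defined by one first-order formula over the real field with restricted analytic functions has finite VC-dimension, and its finite members have bounded cardinality [vdD86, La92]. We call such families *definable*.
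* **(F3)** The traces of a class of VC-dimension $D$ on $L$ points can be covered by $J(D,\eta)$ Hamming balls of radius $\eta L$, with $J$ independent of $L$ [Du78].
* **(F4)** Finitely many points and closed balls keep their incidences if all radii are increased by the same small amount. After that, the incidences survive all sufficiently small changes of the distances (cf. [D+26]).

## 2. VC-dimension in Cyclic Quotients

### 2.1. Setting and Notation

For coprime $0<q<p$, the *lens space* $L(p,q)$ is the quotient of $S^3\subset\mathbb C^2$ by
$$(z_1,z_2)\mapsto(e^{2\pi i/p}z_1,\ e^{2\pi i\theta}z_2),\qquad\theta=q/p.$$
For $\theta\in(0,1)$, the *screw quotient* $E(\theta)$ is the quotient of $\mathbb R\times\mathbb C$ by
$$(t,z)\mapsto(t+1,\ e^{2\pi i\theta}z).$$
In both cases write $\theta=[0;a_1,\dots,a_\ell]$ with $a_\ell\ge2$. For irrational $\theta$ put $\ell=\infty$.

### 2.2. Balls of variable radius

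**Theorem 2.1.** *In $L(p,q)$, and in $E(\theta)$ for rational $\theta$,*
$$\log_2\ell-6\ \le\ \operatorname{VC}(\mathcal B)\ \le\ \log_2\ell+C\log\log(\ell+2),$$
$$\left\lfloor\frac{\ell-1}{20}\right\rfloor\ \le\ \operatorname{VC}^*(\mathcal B)\ \le\ C\ell .$$
*For irrational $\theta$, both dimensions are infinite in $E(\theta)$.*

Thus a family of lens spaces has bounded VC-dimension exactly when the Euclidean algorithm takes boundedly many steps on it. For almost all pairs, in the sense of density, $\ell\asymp\log p$ [Di70]. A typical lens space therefore has VC-dimension $(1+o(1))\log_2\log p$.

**Example 2.2.** For $q\not\equiv\pm1\pmod p$, the Delaunay triangulation of $L(p,q)$ has $\sum a_k-3$ tetrahedra [Gu09]. So $L(p,2)$ has about $p/2$ tetrahedra, but bounded VC-dimension. For consecutive Fibonacci numbers $q,p$ there are only $O(\log p)$ tetrahedra, but the VC-dimension is asymptotically maximal.

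### 2.3. Balls of fixed radius

**Theorem 2.3.** *In every $L(p,q)$ and every $E(\theta)$, we have $\operatorname{VC}(\mathcal B_r)\le C$ for all $r>0$.*

For irrational $\theta$, the classes $\mathcal B_r$ in $E(\theta)$ thus have uniformly bounded VC-dimension, while their union has infinite VC-dimension.

Both theorems have the same mechanism. The distances of a point and a center from the axis single out one convergent of $\theta$, which decides whether the point is in the ball. Each ball depends on only boundedly many convergents. Balls that use well-separated convergents can be independent. A single convergent contributes a bounded amount, since otherwise we could build a matrix of rank six from the equations of spheres, which span a space of dimension five.

## 3. VC-dimension in General Space Forms

### 3.1. Flat manifolds

The holonomy group $H$ of a complete flat manifold $\mathbb R^d/\Gamma$ is the group of linear parts of the elements of $\Gamma$.

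**Theorem 3.1.** *If $H$ is infinite, then $\operatorname{VC}(\mathcal B)=\infty$. If $H$ is finite, then $\operatorname{VC}(\mathcal B)\le C_d\log(2|H|)$.*

### 3.2. Dimension three and higher dimensions

**Corollary 3.2.** *In every complete three-manifold of constant non-negative curvature, $\operatorname{VC}(\mathcal B_r)\le C$ for all $r$. In every spherical space form $S^3/\Gamma$, we have $\operatorname{VC}(\mathcal B)\le C\log\log(|\Gamma|+2)$.*

The order $\log\log p$ is attained for every large $p$. Indeed, there is a $q$ coprime to $p$ with $q/p$ within $p^{-1/2}$ of $(\sqrt5-1)/2$, and then $\ell\gtrsim\log p$. In higher dimensions, both bounds fail already for the simplest lens spaces.

**Theorem 3.3.** *In every spherical space form $S^d/\Gamma$, we have $\operatorname{VC}(\mathcal B)\le C_d\log(2|\Gamma|)$. If $d\ge5$ is odd and $\Gamma$ is generated by the scalar $e^{2\pi i/p}$, then $\operatorname{VC}(\mathcal B_r)\ge\frac16\log_2p-C$ for some $r$.*

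### 3.3. Hyperbolic manifolds

**Corollary 3.4.** *There are closed hyperbolic three-manifolds of volume less than $2.03$ with arbitrarily large $\operatorname{VC}(\mathcal B)$. There is a complete hyperbolic four-manifold with fundamental group $\mathbb Z$ and $\operatorname{VC}(\mathcal B)=\infty$.*

We do not know whether the upper bounds of Section 2 have analogues for hyperbolic Dehn fillings, or whether the term $\log\log(\ell+2)$ in Theorem 2.1 is needed. Our proof does not give a numerical value for $C$.

## 4. Applications

Coverage-based active learning estimates the measure of a union of $k$ balls from $n$ independent samples. By the generalization bound in [D+26], the uniform error is of order at most $\sqrt{Dk\log(3k)/n}$, where $D$ is the VC-dimension of the balls used.

If the radius is fixed in advance, Corollary 3.2 gives the Euclidean rate $\sqrt{k\log(3k)/n}$ in every flat or spherical three-manifold, with no condition on the injectivity radius. If the radius is also fitted to the data, the arithmetic matters. By Theorem 2.1 and [SB14, Theorem 6.8], agnostic learning of one ball in $L(p,q)$ to accuracy $\varepsilon$ and confidence $1-\delta$ takes $\Theta\big(\varepsilon^{-2}\log(2\ell/\delta)\big)$ samples. In $E(\theta)$, balls are PAC learnable if and only if $\theta$ is rational.

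## Appendix A. VC-dimension: Lens Spaces and Screw Quotients

### A.1. Balls and a plane lattice

We use coordinates $(\rho,\xi)$ with $\xi=(U,V)$ for the point $(e^{iU}\cos\rho,\ e^{iV}\sin\rho)\in S^3$ or $(U,\rho e^{iV})\in\mathbb R\times\mathbb C$. By (F4), we may restrict to points and centers off the axes, so that $\rho>0$, and $\rho<\pi/2$ in the lens case. In the lens case we may also take $r\le\pi$.

Put $\tau=2\pi/p$ for $L(p,q)$ and $\tau=1$ for $E(\theta)$. In the quotient, $\xi$ is defined modulo
$$\Lambda=\mathbb Z(\tau,2\pi\theta)+\mathbb Z(0,2\pi).$$
For a point $x=(\rho,\xi)$ and a ball $D$ with center $(\rho',\xi')$ and radius $r$, let
$$F(U,V)=A\,\Phi(U)+B(1-\cos V)-Y,$$
with the following data. The quantity $Z$ is used in Section A.3.

| | $\Phi(U)$ | $A$ | $B$ | $Y$ | $Z$ |
|---|---|---|---|---|---|
| lens | $1-\cos U$ | $\cos\rho\cos\rho'$ | $\sin\rho\sin\rho'$ | $\cos(\rho-\rho')-\cos r$ | $\min(A,B)$ |
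| screw | $U^2/2$ | $1$ | $\rho\rho'$ | $\frac12(r^2-(\rho-\rho')^2)$ | $B$ |

If $\tilde x,\tilde y$ are the lifts of the point and the center with these coordinates, then
$$F(\xi-\xi')=\cos r-\langle\tilde x,\tilde y\rangle\qquad\text{or}\qquad F(\xi-\xi')=\tfrac12\big(|\tilde x-\tilde y|^2-r^2\big),\tag{A.1}$$
respectively. The *window* is $[-\pi,\pi]^2$ in the lens case and $\mathbb R\times[-\pi,\pi]$ in the screw case. A *witness* is a point of $\xi-\xi'+\Lambda$ in the window with $F\le0$. Then $x\in D$ if and only if a witness exists. On the window, $F$ is an increasing function of $|U|$ and $|V|$, and
$$\tfrac2{\pi^2}(AU^2+BV^2)\le F+Y\le\tfrac12(AU^2+BV^2).\tag{A.2}$$

Let $c_k/n_k$, $-1\le k\le\ell$, be the convergents of $\theta$, starting with $1/0$ and $0/1$. Put $P=2\pi/\tau$ and $m_k=P|n_k\theta-c_k|$. In the lens case the $m_k$ are integers. The $n_k$ are non-decreasing, the $m_k$ decrease, and
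$$m_kn_{k+1}+m_{k+1}n_k=P,\qquad n_{k+2}\ge2n_k,\qquad m_{k+2}\le m_k/2.\tag{A.3}$$
Any two consecutive vectors $e_k=\tau(n_k,(-1)^km_k)$ form a basis of $\Lambda$. The linear form
$$\chi_k(U,V)=n_kV-(-1)^km_kU$$
vanishes on $e_k$ and maps $\Lambda$ onto $2\pi\mathbb Z$.

### A.2. Lower bounds

*Proof of the lower bounds in Theorem 2.1.* Consider the points $x(V)$ with $\rho=\pi/4$ and $\xi=(0,V)$. For $0\le k<\ell$ let $D_k$ be the ball with $\xi'=0$, with $\rho'$ chosen so that $B/A=n_k^2/m_k^2$, and with $r$ chosen so that $Y=2A/(\pi m_k)^2$. In the lens case this is possible because $0<Y<A$. By (A.2):

* A witness satisfies $|\chi_k|\le\sqrt2$. Hence $x(V)\notin D_k$ if $\operatorname{dist}(n_kV,2\pi\mathbb Z)\ge\pi/2$.
* We have $x(V)\in D_k$ if some $(U_0,V_0)\in\Lambda$ satisfies $m_k|U_0|\le0.4$ and $n_k|V-V_0|\le0.4$.

Let $k'=k+20<\ell$, and let $I$ be an interval of length $0.4/n_k$. We claim that $I$ has two subintervals of length $0.4/n_{k'}$, one mapped into $D_{k'}$ and one into its complement.

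The second exists by the first bullet, as $n_{k'}\ge2^{10}n_k$. For the first, let $j=k+12$. By (A.3), the parallelogram spanned by $e_j,e_{j+1}$ fits into an axis-parallel box with sides
$$2\tau n_{j+1}\le\frac{4\pi}{m_j}\le\frac{0.8}{m_{k'}}\qquad\text{and}\qquad2\tau m_j\le\frac{4\pi}{n_j}\le\frac{0.2}{n_k}.$$
Every translate of this box meets $\Lambda$. So there is $(U_0,V_0)\in\Lambda$ with $m_{k'}|U_0|\le0.4$ and $V_0$ in the middle half of $I$. The interval centered at $V_0$ proves the claim.

By induction, the balls $D_{20},D_{40},\dots$ are independent. This gives the bound on $\operatorname{VC}^*$, and (F1) gives the bound on $\operatorname{VC}$. The argument includes the case $\ell=\infty$. ∎

### A.3. Upper bounds

Call a relation $R$ between points and balls *tame* if the sets $\{x:(x,D)\in R\}$ have VC-dimension bounded independently of the manifold, of $k$ and of $r$. By (F1), Boolean combinations of boundedly many tame relations are tame. By (F2), so is any relation given by a fixed formula in the coordinates, in real parameters, and in the values of $F$ on the window.

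Put $\mu_k=n_k/m_{k-1}$ for $0\le k\le\ell$, with $\mu_{-1}=0$ and $\mu_{\ell+1}=\infty$. Then $\mu_{k+2}\ge4\mu_k$. The *index* of a pair $(x,D)$ is the $k$ with $\mu_k\le\sqrt{B/A}<\mu_{k+1}$.

**Lemma A.1.** *Let $(x,D)$ have index $k$, and put $h^2=4\pi^2/(m_k^2/A+n_k^2/B)$. If $Y\ge h^2$, then $x\in D$. If $x\in D$, there is a witness with $|\chi_k|\le4\pi$.*

*Proof.* In the norm $(AU^2+BV^2)^{1/2}$, the lines $\chi_k\in2\pi\mathbb Z$ have spacing $h$. By (A.3),
$$\frac{\|e_k\|}h=\frac{n_k^2\sqrt{A/B}+m_k^2\sqrt{B/A}}P\le2.$$
So the shortest vector in any coset of $\Lambda$ has squared norm at most $5h^2/4$. It lies in the window and has $F+Y\le5h^2/8$, which gives the first claim. By (A.2), a minimizer of $F$ on the coset within the window has squared norm at most $5\pi^2h^2/16<4h^2$. Hence it has $|\chi_k|\le4\pi$. ∎

For given $k$, choose the coordinates of every point and center so that $\chi_k\in[0,2\pi)$. The coset $\xi-\xi'+\Lambda$ lies on the lines $\chi_k=\chi_k(\xi-\xi')+2\pi\nu$, $\nu\in\mathbb Z$. We call those with $|\nu|\le2$ the *five lines* of the pair. They include all lines of the coset with $|\chi_k|\le4\pi$.

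Let $R_k$ be the set of pairs with a witness on one of the five lines. It implies membership, and it agrees with membership on pairs of index $k$. The following is proved in Appendix B.

**Proposition A.2.** *The relations $R_k$ are tame.*

Call a pair *critical* if $0\le Y<Z/16$.

**Lemma A.3.** *For fixed $(\rho',r)$, the critical pairs have at most six distinct indices. The same holds for fixed $(\rho,r)$.*

*Proof.* By symmetry it suffices to fix $(\rho',r)$. We show that on each side of $\rho'$, the values of $B/A$ at critical pairs differ by a factor less than $2$. This allows at most three indices per side. Suppose instead that $\rho_1,\rho_2$ are critical, that $\rho_2$ lies between $\rho_1$ and $\rho'$, and that the factor is at least $2$.

In the screw case,
$$Y_2\ge Y_2-Y_1\ge\tfrac12|\rho_2-\rho_1|\,|\rho'-\rho_1|\ge\tfrac18\rho_2\rho',$$
so $\rho_2$ is not critical.

In the lens case, the symmetry $\rho\mapsto\pi/2-\rho$ lets us assume $\rho_1<\rho_2\le\rho'$. Then $\tan\rho_2\ge2\tan\rho_1$, and
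$$Y_2\ge Y_2-Y_1\ge\tfrac12\sin(\rho_2-\rho_1)\sin(\rho'-\rho_1)\ge\tfrac18B_2\cos^2\rho_1.$$
If $\rho_1\le\pi/4$, this is at least $B_2/16$. Otherwise $B_2\ge\frac12$ and $\cos^2\rho_1\ge A_2$, so it is at least $A_2/16$. Again $\rho_2$ is not critical. ∎

*Proof of the upper bounds in Theorem 2.1 and of Theorem 2.3.* Call $k$ *central* if $n_k\ge26$ and, in the lens case, $m_k\ge26$. The central indices form an interval, and boundedly many indices are not central. A pair of central index has $h^2\le Z/16$.

Let $R^\circ$ be the union of the $R_k$ with non-central $k$ and the set of pairs with central index and $Y\ge Z/16$. It is tame. By Lemma A.1, $x\in D$ if and only if either $(x,D)\in R^\circ$, or the pair is critical and lies in $R_k$ for its index $k$.

**VC-dimension.** Let $N$ points be shattered. The index of each depends only on $\rho'$, and monotonically so. The tuple of all $N$ indices therefore takes at most $N(\ell+1)+1$ values. Given the tuple, there are at most $(N+1)^6$ choices for the set of indices of critical pairs. Given that set, the trace is a union of at most seven traces of fixed tame relations. Thus $2^N\le(\ell+2)(N+1)^C$, which gives the bound.

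**Dual VC-dimension.** Take $N$ independent balls, and let $N_k$ of them occur in a critical pair of index $k$. Then $\sum_kN_k\le6N$. Applying (F1) to the dual classes gives
$$2^N\le(N+1)^C\prod_k(N_k+1)^C\le(N+1)^C\Big(1+\frac{6N}{\ell+2}\Big)^{C(\ell+2)}.$$
Hence $N\lesssim\ell$.

**Fixed radius.** By Lemma A.3 there are lists $k_1(x),\dots,k_6(x)$ and $k_1(D),\dots,k_6(D)$ such that the index of a critical pair occurs in both. So membership is the union of $R^\circ$ and the 36 relations
$$k_i(x)=k_j(D)\quad\text{and}\quad(x,D)\in R_{k_i(x)}.$$
If one of these shatters a set, the ball with full trace forces $k_i$ to equal a constant $k$ on that set. All non-empty traces are then traces of $R_k$. So each of the 36 relations is tame. ∎

## Appendix B. VC-dimension: A Single Convergent

This appendix proves Proposition A.2. We drop the subscript from $m_k,n_k,\chi_k$, and call a function of a pair *separable* if it has the form $s(x)+s'(D)$.

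**Rounding principle.** Let $s+s'$ be separable, $K$ a constant and $\Psi$ definable. Then the relation
$$\text{there is }t\in\mathbb Z\text{ with }|t-s(x)-s'(D)|\le K\text{ and }\Psi(x,D,t)$$
is tame, with a bound depending on $K$ and $\Psi$. Indeed, append $\lfloor s\rfloor$ and $\lfloor s'\rfloor$ to the coordinates of $x$ and $D$. The quantifier over $t$ then becomes a disjunction of bounded length.

Choose $e^*\in\Lambda$ with $\chi(e^*)=2\pi$, and put $e=(-1)^ke_k$. Parametrize the five lines as $\xi-\xi'+\nu e^*+te$, so that points of the coset correspond to $t\in\mathbb Z$.

If $m=0$ or $n=0$, the lines are parallel to an axis. On each line we need only test the coset point with least $|U|$ or $|V|$, respectively, and the rounding principle applies.

Now let $m,n>0$. In the coordinates $u=-(-1)^kmU$ and $v=nV$, we have $\chi=u+v$ and $e=(-\varepsilon,\varepsilon)$ with $\varepsilon=\tau mn$. Moreover
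$$F=\alpha\,\phi_m(u)+\beta\,\phi_n(v)-Y,\qquad\alpha=\frac A{m^2},\quad\beta=\frac B{n^2},\quad\phi_m(u)=m^2\Big(1-\cos\frac um\Big).$$
In the screw case $\phi_m$ is replaced by $\phi_\infty(u)=u^2/2$, and from here on we write $m=\infty$ in that case. Thus $m,n\in\{1,2,\dots,\infty\}$, and the window contains the square $|u|,|v|\le\pi$. The functions $\log\alpha$ and $\log\beta$ are separable. Let $K$ be a large absolute constant, to be fixed in Step 3.

### Step 1. Reduction to local minima

Call a pair *deep* if one of its five lines contains a segment of parameter length $1$, within the window, on which $F\le0$. Deep pairs form a tame subset of $R_k$. By the rounding principle, so do the pairs that have a witness on the five lines with $\min(|u|,|v|)\le(K+1)\varepsilon$.

Take any other pair in $R_k$, with witness $(u,v)$. We have $F\le0$ on the rectangle with corners $(\pm u,\pm v)$. Since the pair is not deep, each of the five lines $\chi=w$ satisfies
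$$|u|+|v|<|w|+\varepsilon.$$
Applied to the line through the witness, this shows that $u$ and $v$ have the same sign. Applied to a line with $|w|\le\pi$, it gives $|u|+|v|<\pi+\varepsilon$. Since $F$ is even, the two signs are handled identically, and we treat $u,v>0$.

Fix $\nu$, and let $f(t)$ be the restriction of $F$ to that line. For a pair that is not deep, call $T$ *admissible* if it is a local minimum of $f$ with $f(T)\le0$, at a point satisfying
$$u,v\ge K\varepsilon,\qquad u+v\le\pi+\varepsilon.\tag{B.1}$$
The component of $\{f\le0\}$ containing our witness has length less than $1$, so it contains an admissible $T$.

If an admissible value exists, then $f$ is analytic and non-constant. So there are finitely many such values, and boundedly many by (F2). Fix one position in their increasing order. Let $S$ be the definable set of pairs for which that value exists, and denote the value by $T(x,D)$. It remains to show that
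$$R'=\{(x,D)\in S:\ f(t)\le0\text{ for some integer }t\text{ with }|t-T|<1\}\subseteq R_k$$
is tame.

### Step 2. Large mixed differences

Consider points $x_i$ (rows) and balls $D_j$ (columns). The *mixed differences* of $T$ are the numbers
$$T_{ij}-T_{i'j}-T_{ij'}+T_{i'j'},\qquad i\ne i',\ j\ne j'.$$
An *$N$-grid* consists of $N$ rows and $N$ columns such that all pairs lie in $S$ and all mixed differences exceed $N$ in absolute value.

**Claim 1.** *If the relations $R'$ have unbounded VC-dimension, then $N$-grids exist for every $N$.*

*Proof.* Fix $N$. For every power of two $L$, some $R'$ induces on $L$ rows and $L$ columns the pattern of $+1$ entries of a Hadamard matrix. This matrix has operator norm $\sqrt L$, so its sum over any rectangle is at most $L^{3/2}$ in absolute value.

As in the regularity lemma of [LS10], (F3) shows that a tame relation differs in at most $\eta L^2$ entries from a disjoint union of $O_\eta(1)$ rectangles. Hence a tame relation that is contained in $R'$, or disjoint from it, has $o(L^2)$ entries. In particular this holds for the complement of $S$.

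For fixed $(i',j')$, let $Q$ be the set of $(i,j)$ for which all four pairs lie in $S$ and the mixed difference is at most $N$ in absolute value. It is tame. On $Q$, the function $T$ is within $N$ of a separable function. So $Q\cap R'$ is tame by the rounding principle, and hence so is $Q\setminus R'$. Therefore $|Q|=o(L^2)$, uniformly in $(i',j')$.

It follows that $N$ random rows and $N$ random columns form an $N$-grid with probability tending to $1$ as $L\to\infty$. ∎

We now assume that $N$-grids exist for all $N$ and derive a contradiction. All limits below are taken as $N\to\infty$.

### Step 3. Passing to a nearly quadratic subgrid

**Claim 2.** *An $N$-grid has a subgrid, with numbers of rows and columns tending to infinity, on which the following hold for some $\lambda>0$, where $\kappa_{ij}=f_{ij}''(T_{ij})$:*

1. *$\kappa_{ij}\asymp\omega_i\omega'_j$ for some positive numbers $\omega_i,\omega'_j$;*
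2. *$|f_{ij}'''(T_{ij})|\lesssim\kappa_{ij}/\lambda$ and $\sup|f_{ij}''''|\lesssim\kappa_{ij}/\lambda^2$;*
3. *all mixed differences of $T$ are $O(\lambda)$.*

*Proof.* Along the line, $v$ equals $\varepsilon t$ plus a separable function. We may therefore use $v$ as the variable, which only rescales $\lambda$ and $\kappa$. So consider $g(v)=F(w-v,v)$ at its minimum, and write $\kappa=g''\ge0$. The roles of $u$ and $v$ are symmetric, so assume $m\ge n$.

If $z_{ij}=s_i+s'_j$, then on half the rows and half the columns we have
$$z_{ij}=\pm(\hat z_i+\check z_j),\qquad\hat z_i,\check z_j\ge0,$$
with a fixed sign. To see this, keep the entries at or above the two medians if the medians have non-negative sum, and those at or below otherwise. We call this *halving*. Apply it to the separable functions
$$a=\log(\beta/\alpha),\qquad b=\pi-w.$$
Let $\delta>0$ be a small constant. By the bipartite Ramsey theorem, we may assume that $\kappa\ge\delta(\alpha+\beta)$ holds for all pairs or for none.

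**Case 1: it holds for all pairs.** All derivatives of $g$ of order at least two are bounded by $\alpha+\beta$. Since $a$ has a fixed sign, either $\kappa\asymp\alpha$ throughout or $\kappa\asymp\beta$ throughout. As $0\le v\le\pi$, the claim holds with $\lambda=1$.

**Case 2: it holds for none, and $m=n=1$.** Here $g$ is a constant plus a sinusoid of amplitude $\kappa>0$. So (2) and (3) hold with $\lambda=1$. Moreover
$$\kappa^2=(\alpha-\beta)^2+4\alpha\beta\sin^2(b/2),$$
so $a$ is small and $\kappa\asymp\alpha\big((\hat a_i+\hat b_i)+(\check a_j+\check b_j)\big)$. Halving the difference of the two brackets makes one of them the larger throughout. This gives (1).

**Case 3: it holds for none, and $m\ge2$.** Let $\eta>0$ be a small absolute constant. We first show that for $\delta$ small and $K$ large,
$$n=1,\qquad|a|<\eta,\qquad\sigma:=\pi-v<\eta.$$
Normalize $\alpha+\beta=1$, and note that $\varepsilon\le\pi/(2K-1)$ by (B.1). By compactness it suffices to examine the solutions of
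$$\alpha\phi_m'(u)=\beta\phi_n'(v),\qquad\alpha\phi_m''(u)+\beta\phi_n''(v)=0,\qquad u,v\ge0,\quad u+v\le\pi.$$
If $u,v>0$, then $\alpha,\beta>0$, and
$$0=\frac{\phi_m''(u)}{\phi_m'(u)}+\frac{\phi_n''(v)}{\phi_n'(v)}>\cot u+\cot v\ge0,$$
which is impossible. If $v=0$, then $\phi_m''(u)\ge0$ forces $\beta=0$ and $\phi_m'(u)=\phi_m''(u)=0$, which is also impossible. So $u=0<v$. This forces $n=1$, $v=\pi$ and $\alpha=\beta$, as required.

By (B.1), we have $\sigma\ge(K-1)\varepsilon$ and $-\varepsilon\le b\le\sigma$. In the variable $s=\pi-v$, the derivative of $g/\alpha$ is $\psi(s)\sin s$, where
$$\psi(s)=\frac{\phi_m'(s-b)}{\sin s}-e^a.$$
Put $c=(1-m^{-2})/6\in[\frac18,\frac16]$. For $|b|\le s\le2\eta$, Taylor expansion gives
$$\begin{aligned}\psi(s)&=1-e^a+cs^2\big(1+O(s^2)\big)-\frac bs\big(1+O(s^2)\big),\\ \psi'(s)&=2cs\big(1+O(s^2)\big)+\frac b{s^2}\big(1+O(s^2)\big).\end{aligned}\tag{B.2}$$
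At the minimum, $\psi(\sigma)=0$ and $\kappa=\alpha\psi'(\sigma)\sin\sigma$.

*We have $b\ge-\sigma^3/10$.* Suppose not. Then $\psi'(\sigma)\ge0$ gives $|b|\le\sigma^3$, so $\psi'=O(\sigma)$ on $[\sigma,\sigma+\varepsilon]$. Hence $F\le C\alpha\sigma^2\varepsilon^2$ on the corresponding segment of the line.

Shift this segment by decreasing $u=s+|b|$ to $s-|b|$. This lowers $F$ by at least a constant times $\alpha\sigma^4$. Since $\varepsilon\le\sigma/(K-1)$, we get $F<0$ on the shifted segment if $K$ is large. The shifted segment lies on $\chi=2\pi-w$. Its reflection in the origin lies on $\chi=w-2\pi$, which is one of the five lines. So the pair is deep, a contradiction. This fixes $K$.

It now follows from (B.2) that $\psi'(s)\asymp s+|b|/s^2$ on $[\sigma,\eta]$. Consequently
$$\kappa/\alpha\ \asymp\ \sigma^2+|b|/\sigma\ \asymp\ |a|+|b|^{2/3}.\tag{B.3}$$
For the second comparison, note that $|b|^{2/3}$ is a weighted geometric mean of $\sigma^2$ and $|b|/\sigma$, and that $\psi(\sigma)=0$ gives $|a|\lesssim\sigma^2+|b|/\sigma$. If the two terms are within a factor $100$ of each other, then $|b|^{2/3}$ is comparable to both. Otherwise $\psi(\sigma)=0$ makes $|a|$ comparable to the larger.

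Next, take two pairs with minima $\sigma_1<\sigma_2$. Then
$$\sigma_2^2-\sigma_1^2\lesssim\psi_1(\sigma_2)=\psi_1(\sigma_2)-\psi_2(\sigma_2)\lesssim|a_1-a_2|+|b_1-b_2|/\sigma_2,$$
and therefore
$$|\sigma_1-\sigma_2|\lesssim|a_1-a_2|^{1/2}+|b_1-b_2|^{1/3}.\tag{B.4}$$

Put $\hat\lambda_i=\hat a_i^{1/2}+\hat b_i^{1/3}$ and $\check\lambda_j=\check a_j^{1/2}+\check b_j^{1/3}$. After one more halving, we may assume $\hat\lambda_i\ge\check\lambda_j$ for all $i,j$, the opposite case being symmetric. By (B.3), $\kappa_{ij}\asymp\alpha_{ij}\hat\lambda_i^2$ and $\hat\lambda_i\gtrsim\sigma_{ij}>0$. This gives (1).

Take $\lambda=\min_i\hat\lambda_i$. Direct differentiation gives $|g'''|\lesssim\alpha\sigma$ at the minimum and $|g''''|\lesssim\alpha$ everywhere, which proves (2). Finally, (B.4) gives $|\sigma_{ij}-\sigma_{ij'}|\lesssim\max_j\check\lambda_j\le\lambda$, which proves (3). ∎

### Step 4. A matrix of rank six

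We return to the variable $t$. Mixed differences exceed $N$, so $\lambda\to\infty$. Keep three rows of the subgrid. By Claim 2, as $j$ varies, the quantities
$$(T_{i'j}-T_{ij})/\lambda\qquad\text{and}\qquad\log(\kappa_{i'j}/\kappa_{ij})$$
range over intervals of bounded length. By pigeonholing, all of them vary by $o(1)$ on a set of columns whose size tends to infinity. By the Erdős–Szekeres theorem, this set contains three columns along which every difference $T_{i'j}-T_{ij}$ is monotone, and necessarily strictly so.

Order the rows by declaring $i\prec i'$ if $T_{i'j}-T_{ij}$ increases. Label the middle row and the middle column $0$, and the others $1$ and $2$. Put
$$t_{ij}=T_{ij}-T_{i0}-T_{0j}+T_{00}.$$
For $i,j\in\{1,2\}$ we have $|t_{ij}|\to\infty$ and $t_{ij}=o(\lambda)$. The numbers $t_{11},t_{22}$ have one sign, and $t_{12},t_{21}$ have the other. Swapping columns $1$ and $2$ if necessary, assume $|t_{11}t_{22}|\ge|t_{12}t_{21}|$.

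Both expressions in (A.1) are inner products of a vector in $\mathbb R^5$ depending on the point with one depending on the ball. Moving $\xi_i$ by $\nu e^*+se$ and $\xi'_j$ by $-te$, we obtain smooth curves $z_i,y_j$ in $\mathbb R^5$ with
$$f_{ij}(s+t)=\langle z_i(s),y_j(t)\rangle.$$
Shift the parameters of these curves so that the minimum of $f_{ij}$ moves to $t_{ij}$. Multiply the curves by positive constants so that $\kappa_{ij}=1+o(1)$.

By Claim 2(2), $f_{ij}''=1+o(1)$ within distance $|t_{ij}|+1$ of $t_{ij}$. Since the pair is not deep, $f_{ij}$ is positive somewhere within distance $1$ of $t_{ij}$. Hence $f_{ij}(t_{ij})=O(1)$. At the argument $0$ we therefore have
$$(f,f',f'',f''',f'''')=\big(O(1),\,0,\,1+o(1),\,o(1),\,o(1)\big)\qquad\text{if }i=0\text{ or }j=0,$$
$$f\sim\tfrac12t_{ij}^2,\qquad f'\sim-t_{ij},\qquad f''=1+o(1)\qquad\text{if }i,j\in\{1,2\}.$$

Form the $6\times6$ matrix of inner products of
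$$z_0,\ z_0',\ z_0'',\ z_1,\ z_2,\ z_1'\qquad\text{with}\qquad y_0,\ y_0',\ y_0'',\ y_1,\ y_2,\ y_1',$$
all evaluated at $0$. It is singular, since the vectors lie in $\mathbb R^5$. Its upper left block is
$$\begin{pmatrix}O(1)&0&1\\0&1&0\\1&0&0\end{pmatrix}+o(1).$$
The inverse of this block is bounded and has central entry $1+o(1)$. The off-diagonal blocks are bounded. In them, the row of $z_1'$ and the column of $y_1'$ both equal $(0,1,0)+o(1)$. So, up to a factor $1+o(1)$ in each entry, the Schur complement is
$$\begin{pmatrix}t_{11}^2/2&t_{12}^2/2&-t_{11}\\ t_{21}^2/2&t_{22}^2/2&-t_{21}\\-t_{11}&-t_{12}&o(1)\end{pmatrix}.$$
The two terms of its determinant that contain the last diagonal entry are $o(t_{11}^2t_{22}^2)$. Up to factors $\frac12+o(1)$, the other four are
$$-t_{11}^2t_{22}^2,\qquad-t_{11}^2t_{12}t_{21},\qquad t_{12}^2t_{11}t_{21},\qquad t_{21}^2t_{11}t_{12}.$$
All four are negative, so the determinant is non-zero for large $N$. This contradiction proves Proposition A.2. ∎

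## Appendix C. VC-dimension: General Space Forms

### C.1. Flat manifolds

*Proof of Theorem 3.1.* By the Bieberbach structure theory [Wo11, Chapter 3], $\Gamma$ preserves an affine subspace $W$ on which it acts as a crystallographic group. Take $0\in W$. Each $\gamma$ acts on $W\oplus W^\perp$ by $(w,z)\mapsto(\gamma w,O_\gamma z)$ with $O_\gamma$ orthogonal, and the linear parts on $W$ form a finite group.

**Infinite holonomy.** The group $\{O_\gamma\}$ is infinite, so some unit vector $z_0\in W^\perp$ has an infinite orbit. The orbit closure $\Sigma$ is compact, infinite and homogeneous, and so has no isolated points.

Consider the ball with center $(0,Rz_0)$ and squared radius $L^2+(R-1)^2$. It contains $(0,z)$, for $z\in\Sigma$, exactly when
$$|\gamma0|^2+R\,|z-O_\gamma z_0|^2\le L^2\qquad\text{for some }\gamma\in\Gamma.$$
Given finitely many non-empty open subsets of $\Sigma$, choose $L$ so that each contains some $O_\gamma z_0$ with $|\gamma0|<L$. As $R\to\infty$, the trace of the ball shrinks to a finite set. So for large $R$, it splits each of the given sets into two parts with non-empty interior. Induction produces infinitely many independent balls, and (F1) gives $\operatorname{VC}(\mathcal B)=\infty$.

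**Finite holonomy.** The translations in $\Gamma$ form a subgroup of index $|H|$. A Minkowski-reduced basis $b_i$ of this subgroup satisfies [Ca78, Chapter 12]
$$2|\langle b_i,b_j\rangle|\le|b_i|^2\quad(i\ne j),\qquad\det(\langle b_i,b_j\rangle)\ge c_d\prod|b_i|^2.$$
So the matrix $(\langle b_i,b_j\rangle/|b_i|^2)$ has an inverse bounded in terms of $d$. A vector $z$ that is shortest in its coset has $|\langle z,b_i\rangle|\le|b_i|^2/2$. Its projection to the span of the $b_i$ therefore has bounded coordinates.

Lift all centers so that these coordinates lie in $[0,1)$. Then each point has at most $C_d|H|$ lifts that can be nearest to a center. If $N$ points are shattered, [Du79] and (F1) give $2^N\le(C_d|H|N+1)^{d+1}$, which proves the bound. ∎

### C.2. Dimension three and higher dimensions

*Proof of Corollary 3.2.* Consider the flat case first. If $\dim W\ne1$, then $|H|$ is bounded, and Theorem 3.1 applies. If $\dim W=1$, then $\Gamma$ acts freely on a line and is infinite cyclic. In that case either $|H|\le2$, or the manifold is a rescaled $E(\theta)$ and Theorem 2.3 applies.

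In the spherical case, Jordan's theorem gives an abelian subgroup of $\Gamma$ of bounded index. It acts freely on $S^3$ and is therefore cyclic [Wo11]. So $S^3/\Gamma$ has a cover of bounded degree by $S^3$ or by some $L(p,q)$ with $p\le|\Gamma|$. The preimage of a ball is a union of boundedly many balls of the same radius. Now apply (F1) and Theorems 2.1 and 2.3, noting that $\ell\le2\log_2p+1$ by (A.3). ∎

*Proof of Theorem 3.3.* A trace on $N$ points is determined by the trace of a half-space of $\mathbb R^{d+1}$ on their $N|\Gamma|$ lifts. So a shattered set satisfies $2^N\le(N|\Gamma|+1)^{d+2}$, which gives the upper bound.

For the lower bound, consider the unit vectors
$$x(s)=\frac{(1-s^2/2,\ s,\ s^2/2)}{\sqrt{1+s^4/2}},\qquad y(t)=\frac{\big(1,\ it,\ 1-t^2+it\sqrt{1-t^2}\big)}{\sqrt2}$$
in $\mathbb C^3\subseteq\mathbb C^{(d+1)/2}$, for small $s$ and $t\in[0,1]$. Their Hermitian product has modulus $2^{-1/2}(1+O(s^3))$ and argument $st+O(s^2)$.

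Put $s_j=2\pi4^j/p$ for $0\le j<N$, with $N$ maximal subject to $s_{N-1}\le cp^{-2/3}$, where $c$ is a small constant. Then $N\ge\frac16\log_2p-C$. Writing $\|\cdot\|$ for the distance to $\mathbb Z$, the distance in the quotient satisfies
$$\sqrt2\,\cos\operatorname{dist}(x(s_j),y(t))=\big(1+O(c^3p^{-2})\big)\cos\Big(\frac{2\pi}p\big(\|4^jt\|+O(c^2)\big)\Big).$$
Given $I\subseteq\{0,\dots,N-1\}$, take $t=\frac12\sum_{0\le j<N,\ j\notin I}4^{-j}$. Then $\|4^jt\|\le\frac16$ for $j\in I$, and $\|4^jt\|\ge\frac13$ otherwise. For small $c$, the balls with $\sqrt2\cos r=\cos(\pi/(2p))$ therefore shatter the points $x(s_j)$. ∎

### C.3. Hyperbolic manifolds

*Proof of Corollary 3.4.* Fix an irrational $\theta\in(0,1)$. We use Thurston's Dehn filling theorem for the figure-eight knot complement [Th79, NZ85]. For all large coprime $(p,q)$, the filling is a closed hyperbolic manifold of volume below $2.03$. Its core is a geodesic of complex length $\pm(p'u+q'v)$ modulo $2\pi i$, where
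$$pq'-qp'=1,\qquad pu+qv=2\pi i,\qquad u,v\to0\ \text{ as }(p,q)\to\infty.$$
The radius of an embedded tube about the core tends to infinity.

These relations give $p'u+q'v=2\pi i\,q'/q-u/q$. Choose reduced fractions $q'/q\to\theta$, and complete them with suitable $p,p'$. The length of the core then tends to $0$, and its rotation angle tends to $\pm2\pi\theta$.

Rescale so that the core has length $1$. The curvature tends to $0$, so the manifolds, based at a point of the core, converge to $E(\theta)$ on bounded sets. By Theorem 2.1 and (F4), their VC-dimension tends to infinity. Rescaling does not change $\mathcal B$, so this proves the first claim.

For the second, extend the screw motion to the upper half-space model of $\mathbb H^4$, preserving the height. On the horosphere of height $1$, the hyperbolic distance satisfies $\cosh\operatorname{dist}(x,y)=1+|x-y|^2/2$. In the quotient, balls centered on this horosphere therefore trace out exactly the balls of $E(\theta)$, which have infinite VC-dimension. ∎
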